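# SHARP DIMENSION DEPENDENCE OF PROJECTION AND CONTRACTION ALGORITHMS FOR RANDOM VARIATIONAL INEQUALITIES OVER BOXES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities over boxes in $\mathbb R^m$ with the Harker–Pang test operator $x\mapsto(BB^{\mathsf T}+S+E)x+q$. The matrix $B$ and the skew-symmetric matrix $S$ have independent centered uniform entries, and $E$ is diagonal, bounded and nonnegative. The box and the vector $q$ may be chosen after the matrix is drawn. The following statements hold with probability tending to one. If every variable is bounded on at least one side, the Lipschitz constant of the solution as a function of $q$ has exact order $m^{-1/5}$. For the two inertial projection and contraction algorithms of Tan and Li with anchoring weights $1/(n+1)$, the worst relative error after $n\ge Cm^{4/5}\log m$ iterations has exact order $m^{4/5}/n$. Here the worst case is over all boxes, vectors $q$ and starting points with solution norm at least one and initial relative error at most $m$. Without anchoring and inertia, $O(m^{4/5})$ iterations halve the error. Strong monotonicity gives only $m$ in place of $m^{4/5}$, and the gain is due to $S$.

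**Keywords.** Harker–Pang problem; Iteration complexity; Projection and contraction method; Random matrix; Variational inequality.

## 1. INTRODUCTION

This paper determines how hard the standard random test matrix for variational inequalities can be for projection and contraction algorithms. For a nonempty closed convex set $\mathscr C\subset\mathbb R^m$ and an operator $Q:\mathbb R^m\to\mathbb R^m$, we consider the problem

$$\text{find }x^\dagger\in\mathscr C\text{ such that }\langle Qx^\dagger,x-x^\dagger\rangle\ge0,\quad\forall x\in\mathscr C.\tag{VIP}$$

Many methods for (VIP) correct the predictor $d_n=Proj_{\mathscr C}(x_n-\chi_nQx_n)$ without projecting onto $\mathscr C$ again. Examples are the projection and contraction method of He [1], the method of Tseng [2], and the subgradient extragradient method of Censor, Gibali and Reich [3]. Tan and Li [4] combined these ideas with inertia, an anchor at the origin, and a second step size parameter $\beta$. They proved strong convergence of the following two schemes for pseudomonotone problems.

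---

**Algorithm 1.1** (Algorithm 3.1 of Tan and Li [4])

**Initialization:** Fix $\alpha\ge0$, $\rho>0$, $\ell,\eta\in(0,1)$, $\beta\in(0,1/\eta)$, $\psi\in(0,2\beta)$, sequences $\{\tau_n\}$ and $\{\zeta_n\}$, and $x_0,x_1\in\mathbb R^m$.

**Step 1.** Put $u_n=(1-\tau_n)(x_n+\alpha_n(x_n-x_{n-1}))$, where $\alpha_n=\min\{\zeta_n/\|x_n-x_{n-1}\|,\alpha\}$, or $\alpha_n=\alpha$ if $x_n=x_{n-1}$.

**Step 2.** Put $d_n=Proj_{\mathscr C}(u_n-\beta\chi_nQu_n)$, where $\chi_n$ is the first of $\rho,\rho\ell,\rho\ell^2,\dots$ for which

$$\chi_n\|Qu_n-Qd_n\|\le\eta\|u_n-d_n\|.\tag{1.1}$$

**Step 3.** Put $v_n=u_n-\beta\chi_nQu_n-d_n$, $H_n=\{x:\langle v_n,x-d_n\rangle\le0\}$, and

$$\delta_n=v_n+\beta\chi_nQd_n,\qquad\gamma_n=(1-\beta\eta)\frac{\|u_n-d_n\|^2}{\|\delta_n\|^2},\qquad x_{n+1}=Proj_{H_n}(u_n-\psi\chi_n\gamma_nQd_n).$$

---

**Algorithm 1.2** (Algorithm 3.2 of Tan and Li [4])

Proceed as in Algorithm 1.1, but with $\psi\in(0,2)$ and $x_{n+1}=u_n-\psi\gamma_n\delta_n$.

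---

If $u_n=d_n$, this point solves (VIP). We then put $x_{n+1}=u_n$, so that the sequence is always infinite.

The first experiment in [4] uses the operator

$$Qx=Gx+q,\qquad G=BB^{\mathsf T}+S+E,\tag{1.2}$$

with random $B$, random skew-symmetric $S$, and nonnegative diagonal $E$. This model goes back to Harker and Pang [5] and is a common benchmark; see, e.g., [6, 7, 8]. In [4], $q=0$ and $\mathscr C=[-2,5]^m$, so the solution is the anchor itself and no constraint is active there. This leads to the following question.

*Keep the random matrix, but let an adversary who has seen it choose $q$ and the box. How slow can Algorithms 1.1 and 1.2 become as $m$ grows?*

The Lipschitz constant $L$ of (1.2) has order $m$, and its modulus of strong monotonicity $\mu$ is $O(1)$. The classical contraction factor $1-c\mu/L$ therefore guarantees no better than order $m$ iterations for halving the error. Likewise, the bound for positive definite matrices in the perturbation theory of Chen and Xiang [9] gives the constant $1/\mu$ for the map $q\mapsto x^\dagger$. Neither estimate benefits from $S$, whose norm is only of order $\sqrt m$. The error bound analysis of Tseng [10] and the global unconstrained estimate of Azizian et al. [11] do use the skew-symmetric part, but through the *square* of an inverse condition number, which is too small here.

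It is known that a skew-symmetric term can enhance dissipation [12, 13]. Wang and Chizat [14] proved such an effect for gradient methods in games, with local rates in the regime where the skew-symmetric part dominates. In (1.2) that part is small, and a global estimate must cover exponentially many faces and all transitions between them. We know of no earlier bound for (1.2) that is uniform in the box and in $q$ and improves on strong monotonicity.

Our contributions are as follows. Each holds with probability tending to one under Condition (C1) below.

1. The least singular value among all principal submatrices of $G$ has exact order $m^{1/5}$. If every variable is bounded on at least one side, the Lipschitz constant of $q\mapsto x^\dagger$ has exact order $m^{-1/5}$ (Theorem 3.1).
2. Both algorithms damp the initial error, and the perturbations due to the anchor and the inertia, at the rate $\exp(-cn/m^{4/5})$. This holds simultaneously for all boxes, all $q$ and all starting points (Theorem 3.2).
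3. For $\tau_n=1/(n+1)$, $\zeta_n=O(\tau_n)$ and $n\ge Cm^{4/5}\log m$, the worst relative error has exact order $m^{4/5}/n$, over the instances with $\|x^\dagger\|\ge1$ and initial relative error at most $m$ (Theorem 3.3). The lower bound holds for the line search (1.1) itself, with any fixed $\rho$.

Section 2 collects the tools. Section 3 proves the three theorems, Section 4 gives examples, and Section 5 concludes.

## 2. PRELIMINARIES

Throughout, the entries of $B\in\mathbb R^{m\times m}$ and the entries of $S=-S^{\mathsf T}$ above the diagonal are independent and uniform on $[-2,2]$. *With high probability* means with probability tending to one as $m\to\infty$, and $m$ is always taken large. The letters $c,C$ denote positive constants that may change from line to line. They are absolute in statements about matrices. In statements about the algorithms they may depend on $\rho,\ell,\eta,\psi,\beta$.

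Put $W=BB^{\mathsf T}$. We write $W+s$ for $W+s\,\mathrm{Id}$, and set

$$|x|_W=\|B^{\mathsf T}x\|,\qquad\|x\|_s^2=|x|_W^2+s\|x\|^2\quad(s>0).$$

For a symmetric positive definite matrix $M$, put $\|x\|_M^2=\langle Mx,x\rangle$.

The letters $A$ and $I$ always denote complementary subsets of $\{1,\dots,m\}$ with $I\neq\emptyset$. The matrix $B_I$ consists of the rows of $B$ indexed by $I$, and $W_{II}$, $G_{II}$ are principal submatrices. Eigenvalues $\lambda_j$ are listed in increasing order, so interlacing reads

$$\lambda_j(W)\le\lambda_j(W_{II})\le\lambda_{j+|A|}(W).\tag{2.1}$$

A *box* is a product of closed intervals with nonempty interiors, possibly unbounded. Its normal cone satisfies

$$\nu_i(z_i-d_i)\le0\quad\text{for all }i,\quad\nu\in N_{\mathscr C}(d),\ z\in\mathscr C.\tag{2.2}$$

**Lemma 2.1** ([15, 16]).

(i) *If $|A|=j\ge1$ and $s>0$, then $\mathbb P\{\lambda_1(W_{II})\le s\}\le(C\sqrt{ms}/j)^j+e^{-cm}$.*

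(ii) *For $1\le j\le m$, $\mathbb P\{\lambda_j(W)>Cj^2/m\}\le Ce^{-cj}$.*

Part (i) is the theorem of Rudelson and Vershynin [15] for the $m\times(m-j)$ matrix $B_I^{\mathsf T}$, combined with $\sqrt m-\sqrt{m-j-1}\ge j/(2\sqrt m)$. Part (ii) is due to Wei [16].

**Lemma 2.2** ([17, Chapters 5 and 8]).

(i) *A $1$-Lipschitz function of independent uniform variables on $[-2,2]$ deviates from its mean, or from its median, by at least $s$ with probability at most $2e^{-cs^2}$.*

(ii) *Let $X$ be a fixed submatrix of $B^{\mathsf T}$ or $S$, and let $M_1,M_2$ be deterministic matrices. With probability at least $1-2e^{-cs^2}$,*

$$\|M_1XM_2\|\le C\big(\|M_1\|\|M_2\|_F+\|M_1\|_F\|M_2\|\big)+s\|M_1\|\|M_2\|.$$

Part (ii) combines (i) with the sub-Gaussian Chevet inequality. For $S$, the latter is applied to the two triangular parts separately.

The next lemma replaces an almost complementary pair by an exactly complementary one. Its proof applies the idea of Brøndsted and Rockafellar [18] twice.

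**Lemma 2.3.** *Let $M$ be symmetric positive definite, and let $y,f\in\mathbb R^m$ satisfy $\sum_i|f_iy_i|\le a$. Then there are $y',f'$ with disjoint supports such that*

$$\max\{\|y-y'\|_M,\ \|f-f'\|_{M^{-1}}\}\le2\big(a+\sqrt a\,\|y\|_M\big)^{1/2}.$$

*Proof.* Let $K_1$ be the product of the segments joining $0$ and $y_i$. Let $y^1$ minimize $\frac12\|z-y\|_M^2-\langle f,z\rangle$ over $K_1$. Then $f^1:=f+M(y-y^1)\in N_{K_1}(y^1)$. Testing this inclusion with $y$ gives

$$\|y-y^1\|_M^2\le\langle f,y^1-y\rangle\le a.$$

Testing it coordinatewise with $0$ gives $f_i^1y_i^1\ge0$ for all $i$. Moreover,

$$\langle f^1,y^1\rangle\le\langle f,y^1\rangle+\langle M(y-y^1),y\rangle\le a+\sqrt a\,\|y\|_M.$$

Choose a closed orthant $K_2$ containing both $y^1$ and $f^1$. Let $y'$ minimize $\frac12\|z-y^1\|_M^2+\langle f^1,z\rangle$ over $K_2$, and put $f'=f^1+M(y'-y^1)$. Then $f'\in K_2$ and $\langle f',y'\rangle=0$, so the supports are disjoint. Since all four vectors lie in $K_2$,

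$$\|y'-y^1\|_M^2=\langle f'-f^1,y'-y^1\rangle\le\langle f^1,y^1\rangle.$$

Finally, $\|f^1-f\|_{M^{-1}}=\|y^1-y\|_M$ and $\|f'-f^1\|_{M^{-1}}=\|y'-y^1\|_M$. The triangle inequality gives the result. □

## 3. MAIN RESULTS

We work under the following conditions.

**(C1)** The operator is (1.2), with $B,S$ as in Section 2 and $E$ any diagonal matrix with entries in $[0,2]$.

**(C2)** The set $\mathscr C$ is a box. The box, the vector $q$ and the starting points may depend on $G$.

**(C3)** The parameters $\rho,\ell,\eta,\psi,\beta$ do not depend on $m$, and $\tau_n\in[0,1)$, $\zeta_n\ge0$.

Since $W$ is almost surely positive definite, (VIP) has a unique solution $x^\dagger$. Three scales occur in the proofs:

$$k=\lceil m^{4/5}\rceil,\qquad b=\frac mk\sim m^{1/5},\qquad t=\frac{k^2}m\sim m^{3/5}.$$

They satisfy $bt=\sqrt{mt}=k$, $b^2t=m$, and $b\le k^4/m^3\le Cb$. For $1\le j\le k$ we have $\binom mj\le(em/j)^j=e^{o(m)}$. Hence Lemma 2.1(i) gives

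$$\sum_{|A|=j}\mathbb P\{\lambda_1(W_{II})\le Kb\}\le\Big(\frac{C\sqrt K\,k^2}{j^2}\Big)^j+e^{-cm},\qquad1\le j\le k,\quad K>0.\tag{3.1}$$

**Lemma 3.1.** *Assume (C1). With high probability,*

$$cj^2/m\le\lambda_j(W)\le Cj^2/m\quad(\sqrt m\le j\le m),\qquad\operatorname{tr}(W+s)^{-1}\le C\sqrt{m/s}\quad(s\ge1),\tag{3.2}$$

*and*

$$\|G\|\le Cm,\qquad|\langle Gx,y\rangle|\le C\|x\|_b\|y\|_t,\quad\forall x,y\in\mathbb R^m.\tag{3.3}$$

*Proof.* The eigenvalue bounds follow from Lemma 2.1, from (2.1) with $|A|=j-1$, and from a union bound over $j$. They imply

$$\operatorname{tr}(W+s)^{-1}\le\frac{\sqrt m}s+\sum_{j\ge1}\frac1{s+cj^2/m}\le C\sqrt{m/s}.$$

They also give $\|G\|\le Cm$, because $\|S\|\le2m$. Now condition on $B$ and apply Lemma 2.2(ii) with $s=\sqrt k$. With high probability,

$$\|(W+t)^{-1/2}S(W+b)^{-1/2}\|\le Ct^{-1/2}(m/b)^{1/4}+Cb^{-1/2}(m/t)^{1/4}+1\le C.$$

This bounds the contribution of $S$ to (3.3). The Cauchy–Schwarz inequality bounds those of $W$ and $E$. □

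The next lemma shows that $S$ pushes every weakly damped vector toward strongly damped directions, and does so inside the support of that vector. A union bound over coordinate subsets of this kind underlies no-gaps delocalization [19]. We take it only over the subsets that can occur as zero sets of weakly damped vectors, which avoids a logarithmic loss.

**Lemma 3.2.** *Assume (C1). There is an absolute constant $\varepsilon_0>0$ such that the following holds with high probability. For every $x\ne0$ with $|x|_W^2\le\varepsilon_0b\|x\|^2$, there is a unit vector $w$ with $\operatorname{supp}w\subset\operatorname{supp}x$ and*

$$\langle Gx,w\rangle\ge\tfrac14\sqrt k\,\|x\|,\qquad\|w\|_t\le C\sqrt t,\qquad|\langle z,w\rangle|\le Ct^{-1/2}|z|_W,\quad\forall z\in\mathbb R^m.\tag{3.4}$$

*Proof.* Let $\mathscr F=\{A:\lambda_1(W_{II})\le\varepsilon_1b\}$. This family depends only on $B$ and is closed under taking subsets. By (3.1), for a small absolute constant $\varepsilon_1$ and $1\le j\le k$, the expected number of members of size $j$ is at most

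$$2^{-j}(k/j)^{2j}+e^{-cm}.$$

For $j=k$ this tends to zero, and $(k/j)^{2j}\le e^k$ for every $j$. By Markov's inequality, with high probability all members of $\mathscr F$ have size less than $k$, and $|\mathscr F|\le e^{2k}$. Fix such a $B$ that also satisfies (3.2).

Let $K\ge4$ be an integer constant, chosen below. Let $U$ be spanned by the first $k$ eigenvectors of $W$, and $V$ by the next $(K+1)k$. For $A\in\mathscr F$, let $P_A$ be the orthogonal projection onto $V_A=\{w\in V:w_A=0\}$. Its rank $D_A$ is at least $Kk$.

For a unit vector $y\in U$ and $w\in V$, we have

$$\langle Sy,w\rangle=\sum_{i<j}S_{ij}(w_iy_j-w_jy_i),\qquad\sum_{i<j}(w_iy_j-w_jy_i)^2=\|w\|^2.$$

Thus $\|P_ASy\|$ is a $1$-Lipschitz function of the independent entries of $S$, with second moment $4D_A/3$. By Lemma 2.2(i), it lies in $[\sqrt{D_A},2\sqrt{D_A}]$ except with probability $2e^{-cKk}$.

Take a $1/8$-net of the unit sphere of $U$ with at most $17^k$ points. Fix $K$ so large that $e^{2k}17^ke^{-cKk}\to0$. With high probability the preceding bounds hold for all net points and all $A\in\mathscr F$. Then $\|P_AS|_U\|\le\frac{16}7\sqrt{D_A}$, and hence

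$$\|P_ASy\|\ge\tfrac57\sqrt{D_A}\,\|y\|\ge\sqrt k\,\|y\|,\qquad\forall y\in U,\ A\in\mathscr F.\tag{3.5}$$

The eigenvalues of $W$ on $V$ lie in $[ct,Ct]$. So every unit vector $w\in V$ satisfies the last two inequalities in (3.4).

Let $x$ be as in the statement, with $\varepsilon_0\le\varepsilon_1$. Its zero set $A$ belongs to $\mathscr F$. Write $x=y+y^\perp$ with $y\in U$ and $y^\perp\perp U$. By (3.2), $\|y^\perp\|_t\le C|x|_W$. By (3.5), some unit vector $w\in V_A$ satisfies $\langle Sy,w\rangle\ge\sqrt k\|y\|$. Since $\langle Wy,w\rangle=0$, inequality (3.3) yields

$$\langle Gx,w\rangle\ge(\sqrt k-2)\|y\|-C\sqrt t\,|x|_W\ge\big(\tfrac12-C\sqrt{\varepsilon_0}\big)\sqrt k\,\|x\|.$$

It remains to take $\varepsilon_0$ small. □

We now construct a face on which the damping is only of order $b$.

**Lemma 3.3.** *Assume (C1). With high probability, there is a set $A$ with $|A|=k$ and $\|G_{II}^{-1}\|\ge c/b$.*

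*Proof.* All sets $A$ in this proof have size $k$. We may discard the event that (3.2) fails.

*Step 1: with high probability, $\operatorname{tr}(W_{II}+b)^{-1}\le Cb$ for every $A$.* By Lemma 2.1(i), there is $c_1>0$ such that, for each fixed $A$, $\lambda_1(W_{II})\ge4c_1t$ with probability greater than $1/2$. Hence

$$\phi(B)=\Big(\sum_j\big(2\sqrt{c_1t}-\lambda_j(W_{II})^{1/2}\big)_+^2\Big)^{1/2}$$

has median zero. It is $1$-Lipschitz by the Hoffman–Wielandt inequality for singular values.

Put $j_0=\lceil b^2\rceil$. If $\lambda_{j_0}(W_{II})\le c_1t$, then $\phi^2\ge c_1j_0t\ge c_1m$, which has probability at most $2e^{-cm}$. There are $e^{o(m)}$ sets $A$, so with high probability this happens for none of them. By (2.1) and (3.2), we then have

$$\operatorname{tr}(W_{II}+b)^{-1}\le\frac{j_0}b+\frac k{c_1t}+\sum_{j>k}\frac{Cm}{j^2}\le Cb.$$

*Step 2: a weakly damped vector with $k$ small coordinates.* Let $z^1,z^2$ be orthonormal eigenvectors for $\lambda_1(W),\lambda_2(W)$, and let $z=z^1\cos\varphi+z^2\sin\varphi$. Then $\|z\|=1$, and $|z|_W\le C$ by (3.2).

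Write $z_i=r_i\cos(\varphi-\varphi_i)$ with $r_i\ge0$. Since $\sum r_i^2=2$, at least $m/2$ indices satisfy $r_i\le2/\sqrt m$. For uniformly distributed $\varphi$, the event $|\cos(\varphi-\varphi_i)|\le\pi k/m$ has probability at least $2k/m$. By averaging, there are an angle $\varphi$ and a set $A_*$ of size $k$ such that

$$\|z_{A_*}\|^2\le4\pi^2k^3/m^3.\tag{3.6}$$

*Step 3: removing the small coordinates.* For every $A$, put

$$M_A=\sqrt t\,(B_I^{\mathsf T}B_I+t)^{-1/2},\qquad\Lambda_A=1+\|M_AB_A^{\mathsf T}\|^2/k.$$

Then $\|M_A\|\le1$ and $\Lambda_A\le Cb$. By (2.1) and (3.2),

$$\|M_A\|_F^2=k+t\operatorname{tr}(W_{II}+t)^{-1}\le C_0k.$$

Minimizing a quadratic function of $h_I$ gives

$$\min\{\|h\|_t^2:h_A=z_A\}=t\|z_A\|^2+\|M_AB_A^{\mathsf T}z_A\|^2\le\Lambda_Ak\|z_A\|^2.$$

For $A=A_*$, (3.6) shows that the minimizer satisfies $\|h\|_t^2\le C\Lambda_Ab$. In particular, $\|h\|^2\le Cb^2/t\to0$. The vector $z-h$ is supported on $I$, so

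$$\lambda_1(W_{II})\le C_1\Lambda_Ab\qquad\text{for }A=A_*.\tag{3.7}$$

We claim that $\Lambda_{A_*}\le C$ with high probability. For a fixed $A$, the matrices $M_A$ and $W_{II}$ depend only on $B_I$, which is independent of $B_A$. Condition on any $B_I$ with $\|M_A\|_F^2\le C_0k$. Lemma 2.2(ii) bounds the conditional probability of $\Lambda_A>K$ by $2e^{-cKk}$, for all $K$ above an absolute constant.

Consider the event that some $A$ and some integer $K\ge K_0$ satisfy

$$\|M_A\|_F^2\le C_0k,\qquad K<\Lambda_A\le K+1,\qquad\lambda_1(W_{II})\le C_1(K+1)b.$$

By (3.1), its probability is at most

$$\sum_{K\ge K_0}2\big((C\sqrt K)^k+1\big)e^{-cKk},$$

which tends to zero for a large constant $K_0$. In view of (3.7), the claim follows. Thus there are a set $A$ and a unit vector $x\in\mathbb R^I$, both depending only on $B$, with $\langle W_{II}x,x\rangle\le Cb$.

*Step 4: adding $S$.* Condition on $B$, and put $M=W_{II}+E_{II}+b$. Then $\|x\|_M\le C\sqrt b$. By Step 1 and Lemma 2.2(ii) with $s=b$, with high probability

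$$\|S_{II}x\|_{M^{-1}}\le\|(W_{II}+b)^{-1/2}S_{II}x\|\le C\sqrt b.$$

Let $y=(M+S_{II})^{-1}x$. Then $\|y\|_M^2=\langle x,y\rangle\le\|y\|$, and so

$$1=\langle x,(M+S_{II})y\rangle\le\big(\|x\|_M+\|S_{II}x\|_{M^{-1}}\big)\|y\|_M\le C\sqrt{b\|y\|}.$$

Therefore $\|G_{II}y\|=\|x-by\|\le1+b\|y\|\le Cb\|y\|$. □

**Theorem 3.1.** *Assume (C1). With high probability,*

$$cm^{-1/5}\le\max_I\|G_{II}^{-1}\|\le Cm^{-1/5}.\tag{3.8}$$

*On this event, for every box, the Euclidean Lipschitz constant of $q\mapsto x^\dagger$ is at most $Cm^{-1/5}$. It is at least $cm^{-1/5}$ if each interval of the box has a finite endpoint.*

*Proof.* The lower bound in (3.8) is Lemma 3.3. For the upper bound, let $x$ be a unit vector supported on $I$. If $|x|_W^2>\varepsilon_0b$, then $\|(Gx)_I\|\ge\langle Gx,x\rangle>\varepsilon_0b$. Otherwise, Lemma 3.2 gives $\|(Gx)_I\|\ge\sqrt k/4\ge b/4$.

Prescribe a finite endpoint for each coordinate in $A$. The vectors $q$ for which $x_A^\dagger$ takes these values and $(Qx^\dagger)_I=0$ form a closed polyhedron. On it, the solution map is affine with linear part $q\mapsto(-G_{II}^{-1}q_I,0)$. These polyhedra, together with those on which $x^\dagger$ is a fixed vertex, form a finite cover of $\mathbb R^m$. Subdividing a segment accordingly proves the upper bound on the Lipschitz constant.

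If each interval has a finite endpoint, every $I$ occurs on an open set of vectors $q$. Indeed, take $x_A^\dagger$ at endpoints and $x_I^\dagger$ in the interior. Then choose $q$ so that $(Qx^\dagger)_I=0$ and the entries of $(Qx^\dagger)_A$ are nonzero with the required signs. This proves the lower bound. □

We turn to the algorithms. Both perform relative-error proximal steps in the sense of Solodov and Svaiter [20]. The computation behind this is the usual one for projection and contraction methods [1, 4].

**Lemma 3.4.** *Let $Qx=Gx+q$ with any matrix $G$. There is $\omega\in(0,1)$, depending only on $\eta,\psi,\beta$, such that Algorithms 1.1 and 1.2 satisfy*

$$u_n-x_{n+1}=s_n(Qd_n+\nu_n),\qquad\nu_n\in N_{\mathscr C}(d_n),\qquad\|x_{n+1}-d_n\|\le\omega\|u_n-d_n\|,\tag{3.9}$$

*where $s_n\ge c\chi_n$ and $\chi_n\ge\min\{\rho,\ell\eta/\|G\|\}$.*

*Proof.* Every trial step not exceeding $\eta/\|G\|$ passes (1.1), which gives the bound on $\chi_n$. If $u_n=d_n$, take $s_n=\chi_n$ and $\nu_n=-Qd_n$.

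Otherwise, put $\theta=\psi/\beta$ for Algorithm 1.1 and $\theta=\psi$ for Algorithm 1.2, so that $\theta\in(0,2)$. Put $s_n=\theta\beta\gamma_n\chi_n$. Since $\delta_n=u_n-d_n-\beta\chi_n(Qu_n-Qd_n)$, the test (1.1) gives

$$\langle\delta_n,u_n-d_n\rangle\ge(1-\beta\eta)\|u_n-d_n\|^2=\gamma_n\|\delta_n\|^2,\qquad\|\delta_n\|\le(1+\beta\eta)\|u_n-d_n\|.$$

Hence $\gamma_n\ge(1-\beta\eta)/(1+\beta\eta)^2$, and

$$\|u_n-\theta\gamma_n\delta_n-d_n\|^2\le\Big(1-\theta(2-\theta)\frac{(1-\beta\eta)^2}{(1+\beta\eta)^2}\Big)\|u_n-d_n\|^2=:\omega^2\|u_n-d_n\|^2.$$

Now $v_n\in N_{\mathscr C}(d_n)$, and $u_n-\theta\gamma_n\delta_n$ lies on the ray $\{u_n-s_nQd_n-av_n:a\ge0\}$. This proves (3.9) for Algorithm 1.2. By the formula for the projection onto a half-space, Algorithm 1.1 selects the point of this ray nearest to $d_n$. So it satisfies (3.9) too. □

Theorem 3.1 concerns one face at a time, whereas the iterates may change faces at every step. The following lemma handles this by averaging over a short block of iterations and applying Lemma 2.3 to the average. Put

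$$\xi_n=\zeta_n+\tau_n\|x^\dagger\|.$$

**Lemma 3.5.** *Assume (C1)–(C3), and let the conclusions of Lemmas 3.1 and 3.2 hold. There is a constant $\varepsilon\in(0,1)$, depending only on $\omega$, with the following property. Put $T=\varepsilon/t$ and $\kappa=\varepsilon^5b/t$. If $\sum_{n=n_0}^{n_1-1}s_n\ge3T$, then*

$$\|x_{n_1}-x^\dagger\|\le(1-\kappa)\|x_{n_0}-x^\dagger\|+2\sum_{n=n_0}^{n_1-1}\xi_n.\tag{3.10}$$

*Proof.* The constants in this proof do not depend on $\varepsilon$, and sums over $n$ run over $n_0\le n<n_1$. Put $g=Qx^\dagger$. Subtract $x^\dagger$ from $x_n,u_n,d_n$ and $\mathscr C$, keeping the notation. Then $0\in\mathscr C$ and

$$u_n-x_{n+1}=s_n(Gd_n+g+\nu_n),\qquad\|u_n-(1-\tau_n)x_n\|\le\xi_n.$$

By (2.2), $g_iz_i\ge0$ for all $z\in\mathscr C$, and $(\nu_n)_i(d_n)_i\ge0$. Thus all three terms of

$$e_n:=|d_n|_W^2+\langle g,d_n\rangle+\langle\nu_n,d_n\rangle$$

are nonnegative. From (3.9),

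$$\begin{aligned}\|u_n\|^2-\|x_{n+1}\|^2&=\|u_n-d_n\|^2-\|x_{n+1}-d_n\|^2+2\langle u_n-x_{n+1},d_n\rangle\\&\ge(1-\omega^2)\|u_n-d_n\|^2+2s_ne_n.\end{aligned}\tag{3.11}$$

In particular,

$$\|x_{n+1}\|\le\|u_n\|\le(1-\tau_n)\|x_n\|+\xi_n.\tag{3.12}$$

This settles the case $x_{n_0}=0$. Otherwise, rescale so that $\|x_{n_0}\|=1$, and suppose that (3.10) fails.

*Step 1: the dissipation is small.* Put $\Xi=\sum\xi_n$ and $\Delta=\sum(\tau_n\|x_n\|+\|u_n\|-\|x_{n+1}\|)\ge0$. By (3.12),

$$1-\kappa+2\Xi<\|x_{n_1}\|\le1-\Delta+\Xi.$$

Hence $\Delta+\Xi<\kappa$, and all $\|x_n\|$ and $\|u_n\|$ in the block lie in $[1-\kappa,1+\kappa]$. Together with (3.11), this gives

$$\sum\big(\|u_n-x_n\|+\|u_n-d_n\|^2+s_ne_n\big)\le C\kappa.\tag{3.13}$$

Place consecutive time intervals of lengths $s_n$ on the half-line, starting at $0$. On the interval with index $n$, let $X(\sigma)$ move linearly from $u_n$ to $x_{n+1}$, and let $d,\nu,e$ equal $d_n,\nu_n,e_n$. Put $f=g+\nu$. Inside each interval, $\dot X=-(Gd+f)$. By (3.13), the jumps of $X$ have total length at most $C\kappa$, and

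$$\|X-d\|\le C\sqrt\kappa,\qquad\int_0^{3T}e\,d\sigma\le C\kappa.$$

Choose $\sigma_0\in(0,T)$ and $\sigma_1\in(2T,3T)$, interior to their intervals, such that

$$e(\sigma_0)+e(\sigma_1)\le C\kappa/T=C\varepsilon^4b.\tag{3.14}$$

Put $y=d(\sigma_0)$ and $h=d-y$. For small $\varepsilon$, we have $\frac34\le\|y\|\le\frac54$ and $\|y\|_b\le2\sqrt b$. Moreover, $\int_{\sigma_0}^{\sigma_1}|h|_W^2\le C\kappa$.

*Step 2: the average of $f$ is almost complementary to $y$.* On the interval with index $n$,

$$\frac12\frac d{d\sigma}\big(\|X-y\|^2-\|X-d_n\|^2\big)=-\langle Gd+f,h\rangle,\qquad\|X-d_n\|\le\|u_n-d_n\|.$$

Integrate, and use (3.13) for the jumps and for the terms $\|X-d_n\|^2$. We obtain

$$\frac12\|X(\sigma)-y\|^2+\int_{\sigma_0}^\sigma\langle Gd+f,h\rangle\le C\kappa,\qquad\sigma_0\le\sigma\le\sigma_1.\tag{3.15}$$

Monotonicity and (3.3) give

$$\langle Gd,h\rangle\ge\langle Gy,h\rangle\ge-C\sqrt b\,\|h\|_t.$$

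Since $y\in\mathscr C$, (2.2) gives $(f_iy_i)_+\le g_iy_i+\nu_id_i$, where $i$ is a coordinate index. As $\langle f,d\rangle\ge0$, it follows that

$$\langle f,h\rangle\ge-\langle f,y\rangle=\sum_i|f_iy_i|-2\sum_i(f_iy_i)_+\ge\sum_i|f_iy_i|-2e(\sigma_0)-2e.$$

Let $\Gamma=\sup_{[\sigma_0,\sigma_1]}\|h\|$. Substituting the last two estimates into (3.15), we find

$$\begin{aligned}\Gamma^2+\int_{\sigma_0}^{\sigma_1}\sum_i|f_iy_i|&\le C\kappa+C\sqrt b\int_{\sigma_0}^{\sigma_1}\|h\|_t\\&\le C\kappa+C\sqrt b\big(\sqrt{T\kappa}+T\sqrt t\,\Gamma\big)\\&\le C\varepsilon^3b/t+C\varepsilon\sqrt{b/t}\;\Gamma.\end{aligned}$$

Hence both terms on the left are at most $C\varepsilon^2b/t$. Let a bar denote the average over $[\sigma_0,\sigma_1]$, an interval of length between $T$ and $3T$. Then

$$\sum_i|\bar f_iy_i|\le C\varepsilon b,\qquad\|\bar h\|_b\le\|\bar h\|_t\le C\varepsilon\sqrt b.\tag{3.16}$$

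*Step 3: the contradiction.* Apply Lemma 2.3 to $y$ and $\bar f$ with $M=W+b$. We get $y',f'$ with disjoint supports and

$$\|y-y'\|_b+\|\bar f-f'\|_{M^{-1}}\le C\varepsilon^{1/4}\sqrt b.$$

By (3.14), for small $\varepsilon$ we have $\|y'\|\ge\frac12$ and $|y'|_W^2\le C\sqrt\varepsilon\,b\le\varepsilon_0b\|y'\|^2$. Let $w$ be the vector that Lemma 3.2 provides for $y'$. Its support lies in that of $y'$, so $\langle f',w\rangle=0$. By (3.3), (3.4), (3.16) and $bt=k$,

$$\begin{aligned}\langle G\bar d+\bar f,w\rangle&=\langle Gy',w\rangle+\langle G(y-y'+\bar h),w\rangle+\langle\bar f-f',w\rangle\\&\ge\big(\tfrac18-C\varepsilon^{1/4}\big)\sqrt k.\end{aligned}\tag{3.17}$$

On the other hand, integrating $\dot X$ shows that $(\sigma_1-\sigma_0)(G\bar d+\bar f)$ differs from $d(\sigma_0)-d(\sigma_1)$ by a vector of norm at most $C\sqrt\kappa$. The last inequality in (3.4), together with (3.14), gives

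$$\langle G\bar d+\bar f,w\rangle\le\frac CT\Big(\varepsilon^2\sqrt{b/t}+\sqrt\kappa\Big)\le C\varepsilon\sqrt k.$$

This contradicts (3.17) when $\varepsilon$ is a sufficiently small constant. □

**Theorem 3.2.** *Assume (C1)–(C3). With high probability, simultaneously for all boxes, all $q$, all starting points and all $n\ge1$, Algorithms 1.1 and 1.2 satisfy*

$$\|x_n-x^\dagger\|\le Ce^{-cn/m^{4/5}}\|x_1-x^\dagger\|+C\sum_{j=1}^{n-1}e^{-c(n-j)/m^{4/5}}\big(\zeta_j+\tau_j\|x^\dagger\|\big).\tag{3.18}$$

*Proof.* The events in Lemmas 3.1 and 3.2 concern only the matrices. On them, Lemma 3.4 gives $s_n\ge c/m$. Hence Lemma 3.5 applies to every block of $p$ iterations, for some integer $p\le Cm/t$. Note that $\kappa/p\ge cb/m=c/k$.

Split the indices $1,\dots,n-1$ into consecutive blocks of length $p$ and a shorter remainder. Apply (3.10) to the blocks and (3.12) to the remainder. The initial error receives a factor at most $e^{-\kappa(n/p-1)}$. Each $\xi_j$ receives a factor at most $2e^{-\kappa((n-j)/p-2)}$. This proves (3.18). □

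For a matching lower bound, we must prevent the line search from accepting long steps. We use the anchor to hold the iterates on a ray along which every long step is rejected.

**Lemma 3.6.** *Let $G$ be any matrix with positive definite symmetric part, let $I\ne\emptyset$, and let $\tau_n=1/(n+1)$. For each of the two algorithms there are vectors $x^*\ne0$ and $z$, and a cone $\mathscr K=\{x:\epsilon_ix_i\ge0,\ i\in A\}$ with $\epsilon_i=\pm1$, such that*

$$c\|G_{II}\|\|G_{II}^{-1}\|-1\le\frac{\|z\|}{\|x^*\|}\le C(1+\|G\|)\|G_{II}^{-1}\|+1\tag{3.19}$$

*and the following holds. For $R>0$, take $\mathscr C=Rx^*+\mathscr K$, $q=-RGx^*$ and $x_0=x_1=R(x^*+z)$, so that $x^\dagger=Rx^*$.*

(i) *If $\alpha=0$, then $x_n=R(x^*+z/n)$ for all $n\ge1$.*

(ii) *For any $\alpha$ and $\{\zeta_n\}$, and each fixed $n\ge1$, $x_n/R\to x^*+z/n$ as $R\to\infty$.*

*Proof.* Choose top right singular vectors of $G_{II}$ and of $G_{II}^{-1}$ with nonnegative inner product, and let $r$ be their normalized sum. Then

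$$\|G_{II}r\|\ge\|G_{II}\|/\sqrt2,\qquad\|G_{II}^{-1}r\|\ge\|G_{II}^{-1}\|/\sqrt2.$$

Extend $r$ and $u^0=G_{II}^{-1}r$ by zero to $\mathbb R^m$. Choose the signs so that $\epsilon_i(Gu^0)_i\ge0$ for $i\in A$. Then

$$Proj_{\mathscr K}(u^0-\beta\chi Gu^0)=u^0-\beta\chi r,\qquad\forall\chi>0.$$

Apply Steps 2 and 3 to a point $u$, with the operator $G$ and the set $\mathscr K$. Denote the resulting quantities by $\chi(u),d(u),v(u)$, and the new iterate by $\mathcal Tu$. The map $\mathcal T$ is positively homogeneous. At $u^0$, the test (1.1) reads $\chi\|Gr\|\le\eta$, so $\chi(u^0)\le C/\|G_{II}\|$.

By Lemma 3.4, $\chi(u)\ge c/(1+\|G\|)$, so $\chi$ takes finitely many values. Failure of (1.1) for a given trial step is an open condition on $u$. Therefore, on a small open ball around $u^0$,

$$\chi(u)\le\chi(u^0),\qquad\frac12\le\frac{\|u-d(u)\|}{\beta\chi(u)}\le2,\qquad\frac12\le\frac{\|u\|}{\|G_{II}^{-1}\|}\le2.\tag{3.20}$$

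The subset of this ball on which $\chi$ takes its least value is nonempty and open. On that subset, $\mathcal T$ is continuous wherever $v\ne0$, and it is continuous everywhere if $v$ vanishes identically. So we can fix a continuity point $u$ of $\mathcal T$ that satisfies (3.20).

Put $z=\mathcal Tu$ and $x^*=z-u$. By (3.9),

$$(1-\omega)\|u-d(u)\|\le\|x^*\|\le2\|u-d(u)\|.$$

Thus $c/(1+\|G\|)\le\|x^*\|\le C/\|G_{II}\|$, and (3.19) follows from (3.20).

Suppose that $\alpha=0$ and $x_n=R(x^*+z/n)$. Then

$$u_n=\frac n{n+1}x_n=R\Big(x^*+\frac u{n+1}\Big).$$

Homogeneity gives $x_{n+1}=R(x^*+z/(n+1))$, which proves (i) by induction. In general, inertia changes $u_n/R$ by at most $\zeta_n/R$. Since $\mathcal T$ is continuous at every positive multiple of $u$, the same induction proves (ii). □

For a given matrix $G$ and either algorithm, define the worst relative error

$$\mathcal E_n(G)=\sup\frac{\|x_n-x^\dagger\|}{\|x^\dagger\|}.$$

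The supremum is over all boxes, all $q$ and all $x_0,x_1$ such that $\|x^\dagger\|\ge1$ and $\|x_1-x^\dagger\|\le m\|x^\dagger\|$.

**Theorem 3.3.** *Assume (C1)–(C3), with $\tau_n=1/(n+1)$ and $\zeta_n\le Z\tau_n$ for a constant $Z$. With high probability, each of Algorithms 1.1 and 1.2 satisfies*

$$c\,\frac{m^{4/5}}n\le\mathcal E_n(G)\le C(1+Z)\frac{m^{4/5}}n,\qquad\forall n\ge Cm^{4/5}\log m.$$

*If $\alpha=0$, a single instance attains the lower bound for all $n\ge1$.*

*Proof.* Splitting the sum in (3.18) at $j=n/2$ gives

$$\mathcal E_n(G)\le C(1+Z)\Big(me^{-cn/k}+\frac kn\Big).$$

For $n\ge Ck\log m$, the second term dominates.

For the lower bound, take $I$ from Lemma 3.3. By that lemma and Theorem 3.1, $c/b\le\|G_{II}^{-1}\|\le C/b$. By (2.1) and (3.2),

$$\|G_{II}\|\ge\lambda_{m-k}(W_{II})\ge\lambda_{m-k}(W)\ge cm.$$

Hence (3.19) gives $ck\le\|z\|/\|x^*\|\le Ck\le m$. For large $R$, the instances of Lemma 3.6 are therefore admissible in the definition of $\mathcal E_n(G)$. Letting $R\to\infty$ in part (ii) of that lemma yields $\mathcal E_n(G)\ge ck/n$. Part (i) gives the last assertion. □

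## 4. EXAMPLES

The examples below are consequences of Section 3, and no computation is involved. Each statement holds with high probability.

**Example 4.1** (The setting of Tan and Li). Take $\mathscr C=[-2,5]^m$ and the parameters of [4, Example 4.1]:

- $\rho=2$, $\ell=0.5$, $\eta=0.6$, $\psi=1.5$ and $\beta=0.8$;
- $\alpha=0.4$, $\tau_n=1/(n+1)$ and $\zeta_n=100/(n+1)^2$.

By Theorem 3.2, for every $q$, every $x_1\in\mathscr C$ and every $n\ge Cm^{4/5}\log m$,

$$\|x_n-x^\dagger\|\le Cm^{4/5}\Big(\frac{\|x^\dagger\|}n+\frac1{n^2}\Big).$$

The choice $q=0$ in [4] removes the leading term. By Theorem 3.3, this term has the right order when the box and $q$ are allowed to vary.

**Example 4.2** (Deleting the skew-symmetric part). Replace $G$ by $W+E$. This changes the matrix by only $O(m^{-1/2})$ in relative norm. By (3.2), $\|W+E\|\ge cm$ and $\|(W+E)^{-1}\|\ge c$.

Apply Lemma 3.6 with $A=\emptyset$, $\alpha=0$ and $\tau_n=1/(n+1)$. For small $R$, all iterates and trial points lie in $[-2,5]^m$, so the same sequence is generated on this box. Thus some $q$ and some starting point give

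$$\|x_n-x^\dagger\|\ge c\,\frac mn\,\|x^\dagger\|>0,\qquad\forall n\ge1.$$

With $S$ present, Theorem 3.2 gives $\limsup_n n\|x_n-x^\dagger\|\le Cm^{4/5}\|x^\dagger\|$ for every $q$. So $S$ improves the worst case on this box by a factor of at least $cm^{1/5}$.

**Example 4.3** (Methods without anchor or inertia). Let $\tau_n=\zeta_n=0$. By (3.18), both algorithms reduce the error by a factor $\epsilon\in(0,1/2]$ within

$$O\big(m^{4/5}\log(1/\epsilon)\big)$$

iterations, for every box, every $q$ and every starting point.

The same bound holds for the methods of [2] and [3] with the rule (1.1) and $\beta=1$. Indeed, Tseng's update is $x_{n+1}=u_n-\delta_n$, which satisfies (3.9) with $s_n=\chi_n$ and $\omega=\eta$. The subgradient extragradient update $Proj_{H_n}(u_n-\chi_nQd_n)$ is the point nearest to $d_n$ on the ray $\{u_n-\chi_nQd_n-av_n:a\ge0\}$, which contains Tseng's point. The proofs of Lemma 3.5 and Theorem 3.2 use Steps 2 and 3 only through Lemma 3.4.

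**Remark 4.1.** The results have the following limits.

1. They concern data chosen after the matrix. A particular $q$, or one drawn independently of $G$, may give a much easier problem.
2. The lower bound in Theorem 3.1 holds on the fixed box $[-2,5]^m$. The lower bound in Theorem 3.3 uses a box that depends on $G$ and on the algorithm. When $\alpha>0$, the scale of that instance also depends on $n$.
3. For the methods in Example 4.3 we prove only the upper bound.

## 5. CONCLUSIONS

For the Harker–Pang matrix with centered uniform entries, we determined the worst-case sensitivity of the solution over boxes and the worst-case relative error of the two algorithms of Tan and Li. Under the assumptions of Theorems 3.1 and 3.3, their orders are $m^{-1/5}$ and $m^{4/5}/n$, with no logarithmic gap. Both improve on the bounds from strong monotonicity by a factor of at least order $m^{1/5}$. The gain comes from the small skew-symmetric part, and the extremal examples have about $m^{4/5}$ active constraints. It remains open whether, without an anchor, the long steps allowed by the Armijo rule can lower the worst-case exponent $4/5$.

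## REFERENCES

[1] B.S. He, A class of projection and contraction methods for monotone variational inequalities, Appl. Math. Optim. 35 (1997), 69–76.

[2] P. Tseng, A modified forward-backward splitting method for maximal monotone mappings, SIAM J. Control Optim. 38 (2000), 431–446.

[3] Y. Censor, A. Gibali, S. Reich, The subgradient extragradient method for solving variational inequalities in Hilbert space, J. Optim. Theory Appl. 148 (2011), 318–335.

[4] B. Tan, S. Li, Revisiting projection and contraction algorithms for solving variational inequalities and applications, Appl. Set-Valued Anal. Optim. 4 (2022), 167–183.

[5] P.T. Harker, J.-S. Pang, A damped-Newton method for the linear complementarity problem, in: Computational Solution of Nonlinear Systems of Equations, Lectures in Appl. Math. 26, Amer. Math. Soc., 1990, 265–284.

[6] Y. Malitsky, Projected reflected gradient methods for monotone variational inequalities, SIAM J. Optim. 25 (2015), 502–520.

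[7] Q.L. Dong, D. Jiang, A. Gibali, A modified subgradient extragradient method for solving the variational inequality problem, Numer. Algorithms 79 (2018), 927–940.

[8] X. Chang, J. Li, J. Yang, Averaged proximal reflected gradient method for monotone variational inequalities, arXiv:2609.06409, 2026.

[9] X. Chen, S. Xiang, Perturbation bounds of P-matrix linear complementarity problems, SIAM J. Optim. 18 (2007), 1250–1265.

[10] P. Tseng, On linear convergence of iterative methods for the variational inequality problem, J. Comput. Appl. Math. 60 (1995), 237–252.

[11] W. Azizian, I. Mitliagkas, S. Lacoste-Julien, G. Gidel, A tight and unified analysis of gradient-based methods for a whole spectrum of differentiable games, AISTATS 2020, arXiv:1906.05945.

[12] P. Constantin, A. Kiselev, L. Ryzhik, A. Zlatoš, Diffusion and mixing in fluid flow, Ann. of Math. 168 (2008), 643–674.

[13] C. Villani, Hypocoercivity, Mem. Amer. Math. Soc. 202 (2009), no. 950.

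[14] G. Wang, L. Chizat, Local convergence of gradient methods for min-max games: partial curvature generically suffices, NeurIPS 2023, arXiv:2305.17275.

[15] M. Rudelson, R. Vershynin, Smallest singular value of a random rectangular matrix, Comm. Pure Appl. Math. 62 (2009), 1707–1739.

[16] F. Wei, Upper bound for intermediate singular values of random matrices, J. Math. Anal. Appl. 445 (2017), 1530–1547.

[17] R. Vershynin, High-Dimensional Probability, Cambridge University Press, Cambridge, 2018.

[18] A. Brøndsted, R.T. Rockafellar, On the subdifferentiability of convex functions, Proc. Amer. Math. Soc. 16 (1965), 605–611.

[19] M. Rudelson, R. Vershynin, No-gaps delocalization for general random matrices, Geom. Funct. Anal. 26 (2016), 1716–1776.

[20] M.V. Solodov, B.F. Svaiter, A hybrid approximate extragradient-proximal point algorithm using the enlargement of a maximal monotone operator, Set-Valued Anal. 7 (1999), 323–345.
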